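# Optimal Bounds on Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) limits the precision of membership inference (MI). Thudi, Shumailov, Boenisch and Papernot quantified this for a guess about one data point. Later work covers adversaries that make many guesses, but to our knowledge the best possible bound under $(\varepsilon,\delta)$-DP was not known.

We give a closed-form bound on the probability that at least $v$ of an adversary's $r$ guesses are correct, for arbitrary independent sampling probabilities. When points are sampled by fair coins, the bound (truncated at one) is attained for every choice of the parameters. For any other common sampling rate, it is attained up to a factor $1-o(1)$ by adversaries that name a vanishing fraction of the points as members. We also bound attacks with any monotone success criterion. Finally, we determine the exact optimum under $f$-DP, both for fair coins and for training sets of fixed size.

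## 1 Introduction

An MI adversary inspects a trained model and names points that it believes were used in training [1]. Suppose that each of $N$ points enters the training set independently with probability $p$, and that training is $\varepsilon$-DP. Thudi et al. [2] proved that a named point is a member with probability at most
$$q=\Big(1+e^{-\varepsilon}\,\frac{1-p}{p}\Big)^{-1}.$$
They also gave a version for $(\varepsilon,\delta)$-DP.

A practical attack returns a list of points chosen after seeing the model, and the defender wants to know how likely this list is to have high precision. Under pure DP, the number of members on a list of length $r$ is dominated by $B\sim\mathrm{Bin}(r,q)$ [3]. When $\delta>0$, an algorithm can correlate its privacy failures across points, and one has to find the most damaging way of doing so.

We identify it. In the setting just described, our main theorem reads
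$$\mathbb P(\text{at least $v$ listed points are members})\le \beta+\delta\,Np\,\frac{\beta(1-\beta)}{v\,\mathbb P(B=v)},\qquad \beta=\mathbb P(B\ge v).\tag{1}$$
In the worst case, the number of correct guesses follows a mixture of $B$ and of $B$ conditioned on $B\ge v$.

The paper establishes the following.

- **A bound for many guesses** (Theorem 1). It allows unequal sampling probabilities, and the targets and the threshold may depend on the model. Both theorems of [2] are the case of one guess. Its $\delta$ term is smaller than that of Steinke et al. [3] by a factor tending to $2(1+e^\varepsilon)$ when $r\to\infty$ with $v/r$ fixed above $q$.
- **A bound for every monotone success criterion** (Theorem 2). This includes criteria that are not sums over points, which Swanberg et al. [5] left open.
- **The exact optimum** under $(\varepsilon,\delta)$-DP and $f$-DP, for fair coins and for fixed-size training sets (Theorem 3).
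- **Asymptotic optimality of (1)** for every $p$ and $\varepsilon>0$ when $r=o(N)$ (Theorem 4).

## 2 Background

### 2.1 Differential Privacy

A training algorithm $H$ is $(\varepsilon,\delta)$-DP if $\mathbb P(H(D)\in E)\le e^\varepsilon\,\mathbb P(H(D')\in E)+\delta$ for all adjacent $D,D'$ and all events $E$. Unless stated otherwise, adjacent datasets differ by adding or removing one point. The guarantee is preserved by post-processing. Mixing an $(\varepsilon,\delta)$-DP algorithm, with weight $\tau$, with an $\varepsilon$-DP one gives $(\varepsilon,\tau\delta)$-DP.

A *privacy profile* is a function $\delta(\cdot)$ from a set $\mathcal E\subseteq[0,\infty)$ to $[0,1]$. An algorithm satisfies it if it is $(\varepsilon,\delta(\varepsilon))$-DP for all $\varepsilon\in\mathcal E$. Every $f$-DP guarantee is equivalent to a profile with $\mathcal E=[0,\infty)$ [6].

### 2.2 Membership Inference

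We identify the training set $D\subseteq[N]$ with its indicator vector $X\in\{0,1\}^N$.

**Definition 1 (Claims).** A *claim* $y=(T,b,A)$ consists of a target set $T\subseteq[N]$, guesses $b\in\{0,1\}^T$, and a nonempty increasing set $A\subseteq\{0,1\}^T$. Put $Z_i=\mathbf 1\{X_i=b_i\}$ for $i\in T$, and $W=\sum_{i\in T}Z_i$. The claim *succeeds* if $Z\in A$. It is a *threshold claim* if success means $W\ge v$, for an integer $1\le v\le|T|$.

Here "increasing" means that correcting a wrong guess never turns success into failure.

An adversary is a randomized map from models to claims. It may also abstain, which counts as failure. We write $Y$ for its output, $S$ for the event that it does not abstain, and $\mathcal C\subseteq[N]\times\{0,1\}$ for the set of guesses $(i,b_i)$ that it can ever make. A *positive* adversary only guesses $b_i=1$. For such an adversary, $W/|T|$ is the precision, or positive accuracy, achieved on the released model.

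### 2.3 Previous Bounds

The first bounds concerned a single guess. Yeom et al. [7] bounded its accuracy under a balanced prior, and Humphries et al. [8] sharpened their bound. Thudi et al. [2] treated positive and negative accuracy for arbitrary sampling probabilities. Single-target bounds under $f$-DP appear in [9].

Steinke, Nasr and Jagielski [3] passed to $r$ guesses. For fair coins and $B\sim\mathrm{Bin}(r,e^\varepsilon/(1+e^\varepsilon))$, they proved
$$\mathbb P(W\ge v)\le\mathbb P(B\ge v)+2N\delta\,\max_{j\ge1}\frac{\mathbb P(v-j\le B<v)}{j}.\tag{2}$$
This is tight when $\delta=0$, and their analysis extends to other common sampling rates. Swanberg et al. [5] allowed arbitrary product priors and success counts that are sums over points. Their Theorem 3.3 adds $N\delta$ to the pure-DP bound, and they give a further variant based on the worst-case prior.

Mahloujifar, Melis and Chaudhuri [4] worked with $f$-DP and uniform priors. They derived inequalities that the law of $W$ must satisfy, and extracted a tail bound by a numerical recursion. Cebere et al. [10] adapted [3, 4] to unequal membership probabilities. Xiang et al. [11] state that independent noise on each bit is the worst case under $f$-DP. Section 7.2 shows that this fails in general.

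## 3 Bounds on the Positive and Negative Accuracy of Many Guesses

### 3.1 The Setting

We use the sampling model of [2]. The bits $X_i$ are independent, with $\mathbb P(X_i=b)=P_i(b)\in(0,1)$, and $H$ is $(\varepsilon,\delta)$-DP. The pure-DP bounds of [2] on positive accuracy ($b=1$) and negative accuracy ($b=0$) are
$$q_{i,b}=\Big(1+e^{-\varepsilon}\,\frac{P_i(1-b)}{P_i(b)}\Big)^{-1}.$$

For a claim $y$, abbreviate $q_i=q_{i,b_i}$. Let $\mu_y$ be the law on $\{0,1\}^T$ of independent $\mathrm{Bernoulli}(q_i)$ bits, and put $\beta_y=\mu_y(A)$. For abstention, put $\beta_y=0$. For a function $g$ on $\{0,1\}^T$, define
$$I_i(g)=q_i\,\mathbb E_{z\sim\mu_y}\big(g(z^{i\to1})-g(z^{i\to0})\big)_+ ,$$
where $z^{i\to c}$ is $z$ with coordinate $i$ set to $c$.

Let $K(y\mid x)=\mathbb P(Y=y\mid X=x)$. There are finitely many claims, and post-processing gives
$$\sum_y\big(K(y\mid x)-e^\varepsilon K(y\mid x')\big)_+\le\delta\qquad\text{for adjacent }x,x'.\tag{3}$$
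Conversely, every $K$ satisfying (3) comes from a DP algorithm, namely the one that publishes $Y$.

Our first lemma dominates each posterior by a monotone reweighting of $\mu_y$. All the reweightings share one budget proportional to $\delta$.

**Lemma 1 (Monotone reweighting).** *There are coordinatewise nondecreasing functions $g_y:\{0,1\}^T\to[0,\infty)$, one for each claim $y=(T,b,A)$, such that*
$$\mathbb P(Y=y,\ Z\in A)\le\beta_y\,\mathbb P(Y=y)+\mathrm{Cov}_{\mu_y}(g_y,\mathbf 1_A)\tag{4}$$
*and, for every $(i,c)\in\mathcal C$,*
$$\sum_{y:\ i\in T,\ b_i=c}I_i(g_y)\le\delta\,P_i(c).\tag{5}$$

We start from the posterior density and repair its monotonicity one coordinate at a time, as in monotonicity testing [12]. Inequality (7) below is the argument of Crandall and Tartar [13].

*Proof.* Let $h_y(z)=\mathbb P(Y=y,Z=z)/\mu_y(z)$. Its mean under $\mu_y$ is $\mathbb P(Y=y)$, so it satisfies (4) with equality. Moreover,
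$$I_i(h_y)=\sum_{z_{-i}}\Big(\mathbb P(Y=y,Z=z^{i\to1})-\frac{q_i}{1-q_i}\,\mathbb P(Y=y,Z=z^{i\to0})\Big)_+.\tag{6}$$
If $b_i=c$, then $q_i/(1-q_i)=e^\varepsilon P_i(c)/P_i(1-c)$. Expand both probabilities over the values $x_{-i}$ of the other $N-1$ bits, pairing datasets as in [2]. Subadditivity of the positive part gives
$$I_i(h_y)\le P_i(c)\sum_{x_{-i}}\mathbb P(x_{-i})\big(K(y\mid x_{-i},c)-e^\varepsilon K(y\mid x_{-i},1-c)\big)_+ .$$
Summing over $y$ and using (3) proves (5) for the functions $h_y$.

Now fix $y$ and $j\in T$. For a pair $a=(a_0,a_1)$, set
$$\langle a\rangle=(1-q_j)a_0+q_ja_1,\qquad \Pi a=\big(\min\{a_0,\langle a\rangle\},\ \max\{a_1,\langle a\rangle\}\big).$$
Thus $\Pi$ fixes $a$ if $a_0\le a_1$, and otherwise replaces both entries by $\langle a\rangle$. It preserves $\langle\cdot\rangle$ and the coordinatewise order on pairs.

Apply $\Pi$ to the values of the function on every edge of the cube in direction $j$. The result is nondecreasing in coordinate $j$, and it has the same mean and the same $I_j$. Mass moves only from $z_j=0$ to $z_j=1$. Since $A$ is increasing, the covariance with $\mathbf 1_A$ does not decrease.

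For any two pairs $a,a'$, with coordinatewise maximum $a\vee a'$,
$$\langle(\Pi a-\Pi a')_+\rangle\le\langle\Pi(a\vee a')-\Pi a'\rangle=\langle a\vee a'-a'\rangle=\langle(a-a')_+\rangle.\tag{7}$$
Take $a,a'$ to be the values on two edges in direction $j$ that differ only in a coordinate $i\ne j$. Then (7) shows that $I_i$ does not increase. Because $\Pi$ preserves order, a function that was nondecreasing in coordinate $i$ remains so.

Starting from $h_y$ and treating each $j\in T$ once gives $g_y$. ∎

The next lemma is the Bernoulli case of a theorem of Efron [14].

**Lemma 2 (Efron).** *Let $z_1,\dots,z_r$ be independent nondegenerate Bernoulli variables with sum $B$. If $g$ is coordinatewise nondecreasing, then $\mathbb E[g(z)\mid B=k]$ is nondecreasing in $k$.*

*Proof.* We use induction on $r$, the case $r=1$ being clear. The law of $B'=B-z_r$ is log-concave, so $\mathbb P(z_r=1\mid B=k)$ is nondecreasing in $k$. We can therefore couple the laws of $(B',z_r)$ given $B=k$ and given $B=k+1$ so that $z_r$ does not decrease. As $z_r$ rises by at most one, $B'$ does not decrease either. By induction, $\mathbb E[g\mid B',z_r]$ is nondecreasing in both arguments. ∎

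**Lemma 3 (Comparing thresholds).** *Let $B$ have support $\{k_0,\dots,k_1\}$, let $\rho$ be strictly increasing, and let $k_0<v\le k_1$. Put $G_\rho=\mathbb E[\rho(B)\mid B\ge v]-\mathbb E[\rho(B)\mid B<v]$. For all $k_0<j\le k_1$,*
$$0\le\mathrm{Cov}(\mathbf 1_{B\ge j},\mathbf 1_{B\ge v})\le\frac{\mathrm{Cov}(\mathbf 1_{B\ge j},\rho(B))}{G_\rho},$$
*with equality on the right when $j=v$.*

*Proof.* Let $\beta=\mathbb P(B\ge v)$. If $j\ge v$, the first covariance is $(1-\beta)\mathbb P(B\ge j)$, and the second is
$$\mathbb P(B\ge j)\big(\mathbb E[\rho\mid B\ge j]-\mathbb E\rho\big)\ge\mathbb P(B\ge j)\big(\mathbb E[\rho\mid B\ge v]-\mathbb E\rho\big)=\mathbb P(B\ge j)(1-\beta)G_\rho .$$
If $j<v$, the first is $\beta\,\mathbb P(B<j)$, and the second is
$$\mathbb P(B<j)\big(\mathbb E\rho-\mathbb E[\rho\mid B<j]\big)\ge\mathbb P(B<j)\big(\mathbb E\rho-\mathbb E[\rho\mid B<v]\big)=\mathbb P(B<j)\,\beta\,G_\rho .\qquad∎$$

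### 3.2 Our Bounds

For a threshold claim $y$, let $B$ be the number of ones in a sample from $\mu_y$, and define
$$G_y=\mathbb E[B\mid B\ge v]-\mathbb E[B\mid B<v].$$
Splitting this difference at $v$ shows that $G_y\ge\max\{1,\mathbb E|B-v|\}$.

**Theorem 1 (DP bounds the number of correct guesses).** *Let $H$ be $(\varepsilon,\delta)$-DP, and suppose the adversary only makes threshold claims with $G_y\ge G>0$. Then*
$$\mathbb P(\text{success})\le\mathbb E\,\beta_Y+\frac{\delta\Lambda}{G},\qquad\Lambda=\sum_{(i,b)\in\mathcal C}P_i(b)(1-q_{i,b}).$$
*Moreover $\Lambda\le N/(1+e^\varepsilon)$, and $\Lambda\le\mathbb E|D|$ for a positive adversary.*

The idea is that Lemma 1 limits how far the reweightings can raise the mean of $B$. Lemmas 2 and 3 show that a monotone reweighting must raise the mean by at least $G_y$ times the amount it adds to the tail.

*Proof.* Fix $y$ and work under $\mu_y$. By Lemma 2, $\mathbb E[g_y\mid B]$ is a constant plus a nonnegative combination of the indicators $\mathbf 1_{B\ge j}$. Replacing $g_y$ by $\mathbb E[g_y\mid B]$ does not change its covariance with any function of $B$. Lemma 3 with $\rho(k)=k$ therefore gives
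$$\mathrm{Cov}(g_y,\mathbf 1_A)\le\frac{\mathrm{Cov}(g_y,B)}{G_y}=\frac1{G_y}\sum_{i\in T}(1-q_i)I_i(g_y).$$
The equality holds because $\mathrm{Cov}(g_y,z_i)=q_i(1-q_i)\,\mathbb E[g_y(z^{i\to1})-g_y(z^{i\to0})]$ and $g_y$ is nondecreasing. Insert this in (4), sum over the claims the adversary can make, and apply (5).

For the last assertions, let $s=P_i(0)P_i(1)\le1/4$. Then
$$\sum_{b\in\{0,1\}}P_i(b)(1-q_{i,b})=\frac{(1+e^\varepsilon)s}{e^\varepsilon+(e^\varepsilon-1)^2s}\le\frac1{1+e^\varepsilon},$$
since the middle expression increases with $s$. For a positive adversary, $\Lambda\le\sum_iP_i(1)=\mathbb E|D|$. ∎

**Corollary 1 (DP bounds the precision of a list).** *Let $P_i(1)=p$ for all $i$, and let a positive adversary either name $r$ points or abstain. Let $\pi$ be the law of $B\sim\mathrm{Bin}(r,q)$, and put $\beta=\mathbb P(B\ge v)$ for $1\le v\le r$. If $\mathbb P(S)>0$, then*
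$$\mathbb P(W\ge v\mid S)\le\beta+\frac{\delta Np}{\mathbb P(S)}\cdot\frac{\beta(1-\beta)}{v\pi_v}.$$

*Proof.* We have $(k-rq)\pi_k=(1-q)\big(k\pi_k-(k+1)\pi_{k+1}\big)$. Summing over $k\ge v$ gives $\mathrm{Cov}(B,\mathbf 1_{B\ge v})=(1-q)v\pi_v$. This covariance also equals $\beta(1-\beta)G$, where $G$ is the common value of $G_y$. Hence
$$\frac{1-q}{G}=\frac{\beta(1-\beta)}{v\pi_v}.\tag{8}$$
Apply Theorem 1 with $\mathbb E\beta_Y=\beta\,\mathbb P(S)$ and $\Lambda\le Np(1-q)$. ∎

**Remark on a single guess.** For $\mathcal C=\{(i,b)\}$ we have $G=1$, and Theorem 1 becomes
$$\mathbb P(X_i=b\mid S)\le q_{i,b}+\frac{\delta P_i(b)(1-q_{i,b})}{\mathbb P(S)}.$$
At $\delta=0$, the two values of $b$ give the upper and lower bounds of [2, Theorem 1]. For $\delta>0$ and $b=1$, it rearranges to [2, Theorem 2], where the quantity written $\mathbb P(S\mid\mathbf x^*)$ is the joint probability used in their proof.

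Some attacks are not judged by a single count. For example, one may rank the points and report the best precision over many cut-offs, as in the experiments of [2]. The bias caused by such selection is studied in [15]. The event "for some $j$, at least $v_j$ of the first $j$ guesses are correct" is increasing, so the next theorem covers it without a union bound.

**Theorem 2 (DP bounds every monotone claim).** *Let $H$ be $(\varepsilon,\delta)$-DP, and suppose the adversary only makes claims with $\beta_y\le\alpha<1$. Then*
$$\mathbb P(\text{success})\le\mathbb E\,\beta_Y+\delta L\,\frac{1-\alpha}{\ln(1/\alpha)},\qquad L=\sum_{(i,b)\in\mathcal C}P_i(b)\ln\frac1{q_{i,b}}\le Ne^{-\varepsilon}.$$

The proof replaces Lemmas 2 and 3 by the edge-isoperimetric inequality for the biased cube (see [16]). We obtain that inequality from subadditivity of entropy [17, Chapter 4]. This states that $\mathrm{Ent}(g)\le\sum_i\mathbb E\,\mathrm{Ent}_i(g)$ for $g\ge0$ under a product measure. Here $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$, and $\mathrm{Ent}_i$ acts on coordinate $i$ alone.

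*Proof.* Let $\varphi(s)=(1-s)/\ln(1/s)=\int_0^1s^t\,dt$. On $(0,1)$, $\varphi(s)$ increases and $\varphi(s)/s$ decreases.

Fix $y$, write $\beta=\beta_y$, and let $U$ be an increasing set with $s=\mu_y(U)\in(0,1)$. Then
$$\mathrm{Cov}(\mathbf 1_U,\mathbf 1_A)\le\min\{s,\beta\}-s\beta\le\varphi(\beta)\,s\ln(1/s).$$
For $s\le\beta$, the second inequality follows from $\ln(1/\beta)\le\ln(1/s)$. For $s\ge\beta$, it follows from $\varphi(s)/s\le\varphi(\beta)/\beta$.

Now $s\ln(1/s)=\mathrm{Ent}(\mathbf 1_U)$. On an edge in direction $i$, $\mathrm{Ent}_i(\mathbf 1_U)$ equals $q_i\ln(1/q_i)$ if $\mathbf 1_U$ is nonconstant, and zero otherwise. Subadditivity gives
$$\mathrm{Cov}(\mathbf 1_U,\mathbf 1_A)\le\varphi(\alpha)\sum_{i\in T}\ln(1/q_i)\,I_i(\mathbf 1_U).$$
This also holds when $s\in\{0,1\}$.

The function $g_y$ is a nonnegative combination of indicators of increasing sets, and both sides are linear under such combinations. The inequality therefore holds with $g_y$ in place of $\mathbf 1_U$. Conclude with (4) and (5). Finally, $\ln(1+t)\le t$ gives $P_i(b)\ln(1/q_{i,b})\le e^{-\varepsilon}P_i(1-b)$, so $L\le Ne^{-\varepsilon}$. ∎

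## 4 The Exact Limits of $(\varepsilon,\delta)$-DP and $f$-DP

### 4.1 Two Symmetric Games

In the *balanced game*, $X$ is uniform on $\{0,1\}^N$ and the adversary guesses $r$ bits of its choice. This is the game of [3, 4]. The score $W$ ranges from $k_0=0$ to $k_1=r$, and we set
$$d_k=\frac kN,\qquad u_k=\frac{r-k}N.$$

In the *fixed-size game*, $D$ is a uniform $m$-subset of $[N]$, and adjacency means replacing one point. The adversary names $r$ points, and $W$ counts the members among them. We assume $1\le m,r<N$. The membership bits are now dependent, so Section 3.2 does not apply. The score ranges from $k_0=\max\{0,m+r-N\}$ to $k_1=\min\{m,r\}$, and we set
$$d_k=\frac{k(N-m-r+k)}{m(N-m)},\qquad u_k=\frac{(m-k)(r-k)}{m(N-m)}.$$

In either game, write $W(D,y)$ for the score of output $y$ on dataset $D$. If $W(D,y)=k$, then a uniform neighbour of $D$ has score $k-1$ with probability $d_k$, score $k+1$ with probability $u_k$, and score $k$ otherwise. The sequence $d_k$ strictly increases from $d_{k_0}=0$, and $u_k$ strictly decreases to $u_{k_1}=0$.

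For a probability vector $w$ on $\{k_0,\dots,k_1\}$, put
$$\Delta_\varepsilon(w)=\sum_{k>k_0}\big(d_kw_k-e^\varepsilon u_{k-1}w_{k-1}\big)_+ .$$
Let $\pi$ be the probability vector with $d_k\pi_k=e^\varepsilon u_{k-1}\pi_{k-1}$ for all $k>k_0$. In the balanced game, $\pi$ is $\mathrm{Bin}(r,e^\varepsilon/(1+e^\varepsilon))$. In the fixed-size game, it is Fisher's noncentral hypergeometric law, $\pi_k\propto\binom rk\binom{N-r}{m-k}e^{\varepsilon k}$.

### 4.2 The Optimal Bound

**Theorem 3 (Exact optimum).** *Consider either game, and let $k_0<v\le k_1$.*

*(a) The maximum of $\mathbb P(W\ge v)$, over all adversaries and all algorithms satisfying a profile $\delta(\cdot)$, is the value of the convex program*
$$\max\Big\{\sum_{k\ge v}w_k:\ w\text{ a probability vector},\ \Delta_\varepsilon(w)\le\delta(\varepsilon)\text{ for all }\varepsilon\in\mathcal E\Big\}.$$

*(b) For a single pair $(\varepsilon,\delta)$, with $\beta=\sum_{k\ge v}\pi_k$, this maximum equals*
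$$\min\Big\{1,\ \beta+\delta\,\frac{\beta(1-\beta)}{d_v\pi_v}\Big\}.$$

For the balanced game, the necessity of the constraints in (a) is due to [4]. We show that an optimal solution is realized by a private algorithm, and then solve the program.

*Proof. Necessity.* Let $w$ be the law of $W$, and let $J\subseteq\{k_0+1,\dots,k_1\}$. For an ordered adjacent pair $(D,D')$, apply DP to the event
$$\{y:\ W(D,y)\in J,\ W(D',y)=W(D,y)-1\}.$$
Average over a uniform pair. Each of $D,D'$ is then uniform, and the other is a uniform neighbour of it. We obtain
$$\sum_{k\in J}d_kw_k\le e^\varepsilon\sum_{k\in J}u_{k-1}w_{k-1}+\delta(\varepsilon).$$
Maximizing over $J$ gives $\Delta_\varepsilon(w)\le\delta(\varepsilon)$.

*A monotone optimizer.* The feasible set is compact. It is nonempty, since it contains the vector with $d_kw_k=u_{k-1}w_{k-1}$ for all $k>k_0$. Among the optimizers choose $w$ with the largest mean. We claim that
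$$d_kw_k\ge u_{k-1}w_{k-1}\qquad\text{for all }k>k_0.\tag{9}$$
If this fails at $k$, move a small amount of mass from $k-1$ to $k$. The $k$th term of every $\Delta_\varepsilon$ stays zero, and no other term increases. The objective does not decrease and the mean increases, which is a contradiction.

*Realization.* Given $D$, draw $k\sim w$ and publish a uniform $y$ with $W(D,y)=k$. The score then has law $w$.

The symmetries of the game are the permutations of the points, together with bit flips in the balanced game. They preserve scores and act transitively on ordered adjacent pairs. Hence the number $M_k$ of outputs of score $k$ does not depend on $D$. Likewise, the number of outputs of score $k$ on $D$ and $k-1$ on $D'$ does not depend on the adjacent pair. Averaging over $D'$ shows that this number is $M_kd_k$, and averaging over $D$ shows that it is $M_{k-1}u_{k-1}$.

An output of score $k$ has probability $w_k/M_k$. In particular, outputs with equal scores on $D$ and $D'$ have equal probabilities. Therefore
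$$\sum_y\big(K(y\mid D)-e^\varepsilon K(y\mid D')\big)_+=\Delta_\varepsilon(w)+\sum_{k>k_0}\big(u_{k-1}w_{k-1}-e^\varepsilon d_kw_k\big)_+ .$$
The last sum vanishes by (9), so the algorithm satisfies the profile. This proves (a).

*The closed form.* Let $B\sim\pi$ and $\rho(k)=d_k-e^\varepsilon u_k$, which is strictly increasing. Telescoping gives $\sum_{k\ge j}\rho(k)\pi_k=d_j\pi_j$. Hence
$$\mathbb E\rho(B)=0,\qquad\mathrm{Cov}(\mathbf 1_{B\ge j},\rho(B))=d_j\pi_j,\qquad G_\rho=\frac{d_v\pi_v}{\beta(1-\beta)}.$$
For any probability vector $w$, put $g_k=w_k/\pi_k$. By Lemma 3,
$$\sum_{k\ge v}w_k-\beta=\sum_{j>k_0}(g_j-g_{j-1})\,\mathrm{Cov}(\mathbf 1_{B\ge j},\mathbf 1_{B\ge v})\le\sum_{j>k_0}\frac{(g_j-g_{j-1})_+\,d_j\pi_j}{G_\rho}=\frac{\Delta_\varepsilon(w)}{G_\rho}.$$
This is the upper bound in (b). For equality, take
$$w=(1-\tau)\,\pi+\tau\,\pi(\,\cdot\mid B\ge v),\qquad\tau=\min\Big\{1,\frac{\delta\beta}{d_v\pi_v}\Big\}.$$
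Then $\Delta_\varepsilon(w)=\tau d_v\pi_v/\beta\le\delta$, and $\sum_{k\ge v}w_k=\beta+\tau(1-\beta)$ is the stated value. ∎

**Remark on tightness.** In the balanced game, $\Lambda=N(1-q)$ and $d_v=v/N$. By (8), the value in (b) is the bound of Theorem 1, truncated at one. That bound is therefore attained for all $N,r,v,\varepsilon,\delta$. For $v=r$ the value is $q^r+\delta N(1-q^r)/r$, again truncated at one. This is also the bound of Theorem 2 with $\alpha=q^r$, so the constant there cannot be lowered.

## 5 The Effect of the Sampling Probability

Thudi et al. [2] proposed lowering $p$ as a defence. In (1), this reduces $q$ and hence $\beta$. In addition, $\delta$ is multiplied by the expected training set size $Np$ rather than by the pool size $N$. We now show that (1) captures the whole benefit of subsampling when the adversary names a small fraction of the pool.

**Theorem 4 (Optimality at every sampling rate).** *Fix $\varepsilon>0$ and $p\in(0,1)$. Let $N\to\infty$, and let $1\le v\le r=o(N)$ and $\delta\in[0,1]$ depend arbitrarily on $N$. The supremum of $\mathbb P(W\ge v)$, over $(\varepsilon,\delta)$-DP algorithms and positive adversaries naming $r$ points, is*
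$$(1-o(1))\,\min\Big\{1,\ \beta+\delta Np\,\frac{\beta(1-\beta)}{v\pi_v}\Big\},$$
*where $\pi$ and $\beta$ are as in Corollary 1.*

We imitate the mixture of Theorem 3. The new difficulty is that $|D|$ is random, while privacy must hold at every size. We handle this by switching the second component off gradually away from $|D|=Np$.

*Proof.* Corollary 1 gives the upper bound. For the lower bound we may allow abstention, since replacing it by a fixed list is post-processing and cannot lower the success probability. By passing to subsequences, we may assume that either $\beta\to1$ or $1-\beta$ is bounded away from zero.

*Step 1: a pure-DP component.* Let $H_0$ apply $\varepsilon$-DP randomized response to every bit and name the first $r$ points reported as members. It abstains if there are fewer than $r$, which has probability $o(1)$. Given the reports, the named points are members independently with probability $q$. So $H_0$ succeeds with probability $(1-o(1))\beta$.

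This settles the case $\beta\to1$. From now on, $1-\beta$ is bounded away from zero.

*Step 2: binomial estimates.* Let $c=v\pi_v/\beta$. We claim that
$$c=\Omega(\sqrt r),\qquad\mathbb E[B-v\mid B\ge v]=O(\sqrt r).\tag{10}$$
By (8), $c\ge(1-\beta)G\ge(1-\beta)\max\{1,\mathbb E|B-v|\}$. Since $\max_k\pi_k=O(r^{-1/2})$, the first estimate follows.

For the second, Chebyshev's inequality gives $(rq-v)_+=O(\sqrt r)$. Log-concavity of $\pi$ makes $\mathbb E[B-j\mid B\ge j]$ nonincreasing in $j$. Take $j=\min\{v,\lfloor rq\rfloor\}$. A binomial median is at least $\lfloor rq\rfloor$, so $\mathbb P(B\ge j)\ge1/2$. Thus $\mathbb E[B-j\mid B\ge j]\le2\,\mathbb E|B-j|=O(\sqrt r)$, which proves (10).

Set $\ell=N^{3/4}r^{-1/4}$ and $\eta=C\ell/N$, where $C$ is a large constant depending on $p$. Then $\ell/\sqrt N\to\infty$ and $\eta\sqrt r\to0$. Define a probability vector by $w_k\propto\pi_ke^{-\eta k}\mathbf 1_{k\ge v}$. By Jensen's inequality and (10),
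$$vw_v=\frac{c}{\mathbb E[e^{-\eta(B-v)}\mid B\ge v]}\le(1+o(1))\,c.\tag{11}$$

*Step 3: a component that almost always succeeds.* Let $Q(\cdot\mid D)$ draw $k\sim w$, and name a uniform $k$-subset of $D$ together with a uniform $(r-k)$-subset of its complement. Put
$$t(m)=(1-\ell^{-1/2})\big(1-|m-Np|/\ell\big)_+^3 .$$
The algorithm $H_1$ runs $Q$ with probability $t(|D|)$ and abstains otherwise. For large $N$, $Q$ is well defined whenever $|D|$ is within $\ell+2$ of $Np$. Every list it produces succeeds. Since $\ell/\sqrt N\to\infty$, $H_1$ succeeds with probability $\mathbb E\,t(|D|)=1-o(1)$.

For consecutive sizes $m,m'$, in either order,
$$|t(m)-t(m')|\le3/\ell,\qquad t(m)\le e^{\varepsilon/2}\,t(m')+O(\ell^{-3}).\tag{12}$$
To see the second inequality, note that $(s+1/\ell)^3\le e^{\varepsilon/2}s^3$ for $s\ge0$ unless $s=O(1/\ell)$.

*Step 4: privacy of $H_1$.* Let $D^+=D^-\cup\{i\}$ with $i\notin D^-$, and let $m=|D^+|$. If $|m-Np|>\ell+1$, both inputs lead to abstention. Otherwise, we bound the sum in (3) for both orders of the pair by splitting the outputs into four classes. We take $N$ large and ignore outputs that are impossible under both inputs.

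1. *Abstention.* Its two probabilities are at least $\ell^{-1/2}$ and differ by at most $3/\ell$. Their ratio is $1+o(1)$, so the contribution is zero.

2. *Lists $T\not\ni i$.* With $k=|T\cap D^+|$,
$$\frac{Q(T\mid D^+)}{Q(T\mid D^-)}=\frac{1-k/m}{1-(r-k)/(N-m+1)}=1+o(1).$$
This ratio lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. By the second inequality in (12), these lists contribute $O(\ell^{-3})$.

3. *Lists $T\ni i$ with $k=|T\cap D^+|>v$.* Here
$$\frac{Q(T\mid D^+)}{Q(T\mid D^-)}=\frac{w_k}{w_{k-1}}\cdot\frac km\cdot\frac{N-m+1}{r-k+1}=e^{\varepsilon-\eta}\,\frac{p(N-m+1)}{(1-p)m}.$$
The last fraction is $1+O(\ell/N)$, so the ratio lies in $[1,e^\varepsilon]$ if $C$ is large enough. These lists have total $Q$-probability $O(r/N)$ under either input. By the first inequality in (12), they contribute $O(r/(\ell N))$.

4. *Lists $T\ni i$ with $|T\cap D^+|=v$.* These are impossible under $D^-$. Under $D^+$ they have total probability at most $vw_v/m$.

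Since $\ell\ge\sqrt N$ and $c=\Omega(\sqrt r)$, both $\ell^{-3}$ and $r/(\ell N)$ are $o(c/N)$. Together with (11), this shows that $H_1$ is $(\varepsilon,\delta_1)$-DP for some $\delta_1=(1+o(1))\,c/(Np)$.

*Step 5: mixing.* Run $H_1$ with probability $\tau=\min\{1,\delta/\delta_1\}$ and $H_0$ otherwise. The mixture is $(\varepsilon,\delta)$-DP. It succeeds with probability at least
$$(1-o(1))\big(\beta+\tau(1-\beta)\big)\ge(1-o(1))\min\{1,\ \beta+\delta Np(1-\beta)/c\}.\qquad∎$$

## 6 Consequences for Data Deletion

In [2], deletion requests from a group $F$ count as satisfied if, given the model, it is likely that no point of $F$ was used. Theorem 1 controls this probability under $(\varepsilon,\delta)$-DP, with a relative loss that does not grow with $|F|$.

**Corollary 2 (Group membership).** *In the setting of Section 3.1, let $F\subseteq[N]$ be nonempty and let $\beta=1-\prod_{i\in F}(1-q_{i,1})$. For every event $S$ of positive probability determined by the model,*
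$$\mathbb P(F\cap D\ne\emptyset\mid S)\le\beta\Big(1+\frac{\delta e^{-\varepsilon}}{\mathbb P(S)}\Big).$$

*Proof.* On $S$, let the adversary name $F$ with threshold $v=1$. Then $G=\mathbb E[B\mid B\ge1]=\sum_{i\in F}q_{i,1}/\beta$. Also $P_i(1)(1-q_{i,1})=e^{-\varepsilon}P_i(0)\,q_{i,1}$, so $\Lambda/G\le e^{-\varepsilon}\beta$. Apply Theorem 1. ∎

## 7 Discussion

We first extend Theorem 1 beyond membership bits, and then compare it with earlier bounds.

### 7.1 Extending to Data Reconstruction

Let the records $X_i$ be independent, with laws $P_i$ on finite sets. Let $H$ be $(\varepsilon,\delta)$-DP under replacement of one record. A guess is now a set $R_i$ of values, chosen after seeing the model, with prior mass $s_i\in(0,1)$. Put $Z_i=\mathbf 1\{X_i\in R_i\}$ and $q_i=e^\varepsilon s_i/(e^\varepsilon s_i+1-s_i)$. Define $\beta_y$ and $G_y$ as before.

**Corollary 3 (Reconstruction).** *If the adversary only makes threshold claims with $G_y\ge G>0$, then $\mathbb P(\text{success})\le\mathbb E\beta_Y+N\delta/G$.*

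*Proof.* Expanding (6) over the records gives
$$I_i(h_y)\le\frac1{1-s_i}\sum_{x_{-i}}\mathbb P(x_{-i})\sum_{a\in R_i,\ a'\notin R_i}P_i(a)P_i(a')\big(K(y\mid x_{-i},a)-e^\varepsilon K(y\mid x_{-i},a')\big)_+ .$$
Multiply by $1-q_i$, which is at most $1-s_i$. Extend the inner sum to all $a,a'$ and sum over $y$. By (3), $\sum_{y:\,i\in T}(1-q_i)I_i(h_y)\le\delta$ for each $i$. The remaining steps in the proofs of Lemma 1 and Theorem 1 are unchanged. ∎

One may always take $G=1$, which gives the term $N\delta$ of [5, Theorem 3.3]. One may also take any lower bound on $v-\mathbb EB$, which can be of the order of the number of guesses.

### 7.2 Comparison with Earlier Results

| Result | Guesses | Sampling | Term added to the pure-DP bound |
|---|---|---|---|
| Thudi et al. [2] | one | independent | $\delta p(1-q)$ |
| Steinke et al. [3], Eq. (2) | many | fair coins | $2N\delta\max_j\mathbb P(v-j\le B<v)/j$ |
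| Mahloujifar et al. [4] | many | uniform | computed by a recursion |
| Swanberg et al. [5, Theorem 3.3] | many | independent | $N\delta$ |
| Theorem 1 | many | independent | $\delta\Lambda/G\le N\delta/((1+e^\varepsilon)G)$ |

*Table 1: Bounds on the probability that an attack succeeds.*

In the balanced game, Theorem 3 shows that no valid bound on $\mathbb P(W\ge v)$ is smaller than ours. To measure the gain over (2), let $r\to\infty$ with $v=\lceil\theta r\rceil$ for a fixed $\theta\in(q,1]$. By concentration of $B$, both $G$ and the reciprocal of the maximum in (2) equal $(1+o(1))(v-rq)$. The ratio of the two $\delta$ terms therefore tends to $2(1+e^\varepsilon)$, which is about $111$ at $\varepsilon=4$.

The recursion of [4, Algorithm 3] can be much closer to the optimum, but it is not exact. For $N=r=4$, $v=3$, $e^\varepsilon=2$ and $\delta=0$, it certifies $32/43$, whereas the optimum is $16/27$. Relative to [4], our contributions are the matching algorithms, the closed form, and the treatment of unequal and fixed-size sampling.

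Finally, [11, Theorem 1] asserts that independent channels maximize $\mathbb P(W\ge v)$ among all $f$-DP algorithms. Take $N=r=v=2$, $\varepsilon=0$ and $0<\delta<1$. Independent channels give at most $(1+\delta)^2/4$. Publishing all of $D$ with probability $\delta$ is also $(0,\delta)$-DP, and it gives the larger value $(1+3\delta)/4$, in agreement with Theorem 3. That assertion therefore needs an additional assumption on the algorithm.

## 8 Conclusion

We extended the single-guess bounds of [2] to many guesses and to all monotone success criteria. The threshold bound is exact for fair coins and asymptotically exact at every common sampling rate when $r=o(N)$. For fair coins and for fixed-size training sets, the optimum under any privacy profile is the value of a convex program in at most $r+1$ variables.

Optimality here is over all algorithms with the stated guarantee, so a particular algorithm such as DP-SGD may leak less. We have not proved optimality for unequal sampling probabilities, or for positive adversaries that name a constant fraction of an independently sampled pool. The optimum under general $f$-DP with biased independent sampling also remains open.
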